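# The Worst-Case Leakage of the Laplacian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract—** An ε-differentially private channel on n-bit databases has min-entropy leakage at most $n\log_2\frac{2e^\epsilon}{e^\epsilon+1}$, and randomized response attains this bound. We ask how much the Laplacian mechanism can leak when the query is an arbitrary function of the database, with any number of real coordinates.

First, we show that the answer is exactly $n\log_2(2-e^{-\epsilon/2})$, and that the identity is essentially the only query attaining it. The upper bound extends to all additive noise with a Lipschitz log-density, provided queries are charged in the corresponding norm, and to adaptive sequences of such queries with total charge ε. It follows from a comparison that holds for every prior: for guessing the entire database, such a sequence is no more useful than disclosing each record independently with probability $1-e^{-\epsilon/2}$.

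Second, we show that the bound cannot be derived from guarantees about tests between pairs of databases.

Finally, we obtain the exact worst-case leakage for databases of counts. For records from any finite alphabet, we determine up to lower-order terms the budget at which these mechanisms allow a uniformly random database to be reconstructed.

## I. Introduction

Differential privacy limits what an output reveals about one record. Min-entropy leakage measures how much the output helps in guessing the whole input. Barthe and Köpf [2] connected the two notions for databases in $\{0,1\}^n$. They bounded the leakage of private channels by means of covering codes, and showed that n-fold randomized response leaks

$$n\log_2\frac{2e^\epsilon}{e^\epsilon+1}\tag{1}$$

bits. Alvim et al. [1] proved that no ε-differentially private channel leaks more.

The enforcement mechanism presented in [2], however, is the Laplacian mechanism [7], which adds noise to a query of bounded sensitivity. In systems such as PINQ [15], the analyst chooses the queries and the system chooses the noise. It is therefore natural to ask which query leaks the most through Laplace noise, and whether any query comes close to (1).

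The difficulty lies in the freedom of the query. Releasing every bit with Laplace noise is less informative than randomized response, but a query need not treat the bits separately. It can, for example, measure the distances from the database to the words of an error-correcting code and spread the result over exponentially many coordinates, as in De's lower bounds [5]. One might expect such coding to recover the loss.

We show that it recovers nothing. The worst-case leakage is

$$n\log_2\left(2-e^{-\epsilon/2}\right).\tag{2}$$

This equals (1) evaluated at the budget $\ln(2e^{\epsilon/2}-1)$, which is smaller than ε for every $\epsilon>0$ and never exceeds $\epsilon/2+\ln 2$. Reconstructing a uniformly random database with probability 1/2 thus takes budget $2\ln n+O(1)$ with Laplace noise, against $\ln n+O(1)$ for general mechanisms. For $n=1000$ and $\epsilon=10$, bound (1) permits a success probability above 0.95, whereas (2) limits it to 0.035.

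Our proof gradually shrinks the query to zero while disclosing records at random. To compare the two effects, we assign to each set of plausible databases a centre, namely the average of the query over the smallest subcube containing the set. This centre moves only when the subcube gains a dimension, and then by at most half the sensitivity. An integration by parts turns this observation into a differential inequality with the exact constant.

In summary, for the additive programs defined in Section II:

1. We determine the worst-case leakage on binary databases. We deduce bounds on Shannon leakage and approximate reconstruction, and identify the extremal queries for Laplace noise.
2. We show that pairwise guarantees cannot improve (1) by more than one bit.
3. We determine the worst-case leakage for counts, and the asymptotic reconstruction threshold for arbitrary finite alphabets.

Section II fixes the model, and Section III treats affine queries. Section IV proves a parametric bound, which we instantiate for binary databases in Section V and for larger domains in Section VI. Section VII discusses related work and Section VIII concludes.

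## II. Preliminaries

### A. Min-entropy Leakage

Let $\mathcal X$ be a finite set and $C$ a channel with input set $\mathcal X$ and output densities $C(y\mid x)$. For weights $a:\mathcal X\to[0,\infty)$, put

$$V(a,C)=\int\max_x\, a(x)\,C(y\mid x)\,dy ,$$

where the integral is a sum for discrete outputs. If $a$ is a prior, $V(a,C)$ is the best probability of guessing the input in one try [19]. The maximal leakage is $ML(C)=\log_2V(1,C)$, see [2].

**Definition 1.** *We write $C\preceq C'$ if $V(a,C)\le V(a,C')$ for all weights $a$.*

### B. Additive Mechanisms

Until Section VI, databases are elements of $\{0,1\}^n$. Two databases are *j-adjacent* if they differ only in position $j$. We write Δ for the Hamming distance.

Let $N$ be a random vector in $\mathbb R^d$ with a positive density φ such that $\ln\varphi$ is Lipschitz. Define the seminorm

$$\|u\|_\varphi=\sup_{z\in\mathbb R^d,\ s\ne0}\frac{|\ln\varphi(z+su)-\ln\varphi(z)|}{|s|}.$$

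**Definition 2 (Additive Mechanism).** *For such noise and any query $F:\mathcal X\to\mathbb R^d$, the additive mechanism $F+N$ outputs $F(x)+N$. It has* cost $(\epsilon_1,\dots,\epsilon_n)$ *if $\|F(x)-F(x')\|_\varphi\le\epsilon_j$ for all $j$ and all j-adjacent $x,x'$.*

We say "cost ε" when all $\epsilon_j$ equal ε. For independent Laplace coordinates of scale $b$ we have $\|u\|_\varphi=\|u\|_1/b$. Hence a Laplacian mechanism has cost ε exactly when it is ε-differentially private. The same holds for the K-norm mechanisms [11], whose densities are proportional to $e^{-\|z\|}$ for some norm.

The Lipschitz condition, which is the one studied in [13], excludes Gaussian, staircase [9] and integer-valued noise. Some restriction is necessary: adding two-sided geometric noise to each bit and thresholding gives randomized response, and so attains (1).

**Definition 3 (Additive Program).** *An additive program runs a bounded number of additive mechanisms with independent noise. It chooses each mechanism and its cost vector as a measurable function of the earlier answers, and it outputs all answers. It has* budget $(\epsilon_1,\dots,\epsilon_n)$ *if, in every run, the costs for record $j$ sum to at most $\epsilon_j$ for each $j$.*

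A program with budget ε is ε-differentially private. Cost vectors express both sequential and parallel composition. Our upper bounds persist under post-processing, and also under internal randomization, by conditioning on the coins.

## III. The Case of Affine Queries

We begin with the elementary case, which explains the constant in (2).

**Lemma 1.** *Let $f$ be positive and integrable, with $f(z+su)\le e^{\epsilon|s|}f(z)$ for all $z$ and $s$. Then*

$$\int\max\{f(y),f(y-u)\}\,dy\le(2-e^{-\epsilon/2})\int f .$$

*Equality holds for $f(y)=e^{-|y|}$ on $\mathbb R$ and $u=\epsilon$.*

*Proof:* Both $f(y)$ and $f(y-u)$ are at least $e^{-\epsilon/2}f(y-u/2)$. In the stated example, their minimum equals this quantity. Now integrate the identity $\max\{p,p'\}=p+p'-\min\{p,p'\}$. ∎

A maximum of translates of $f$ inherits the hypothesis on $f$. For an affine query $F(x)=u_0+\sum_jx_ju_j$, we can therefore apply Lemma 1 once per record and obtain (2). For a general query, the images of the faces $x_j=0$ and $x_j=1$ are not translates of each other, and this induction breaks down.

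## IV. A Parametric Bound for Arbitrary Queries

In this section $\mathcal X$ is any finite set. We compare additive mechanisms with channels that disclose randomly selected features of the input.

### A. Cutting Channels and Centre Maps

Fix partitions $P_1,\dots,P_m$ of $\mathcal X$ and rates $\lambda_1,\dots,\lambda_m\ge0$. For $I\subseteq\{1,\dots,m\}$, let $\Pi(I)$ be the common refinement of the $P_i$ with $i\in I$, where $\Pi(\emptyset)=\{\mathcal X\}$.

The *cutting channel* $K_\lambda$ draws a set $I$ that contains each $i$ independently with probability $1-e^{-\lambda_i}$. It outputs $I$ and the cell of $\Pi(I)$ containing the input. Thus

$$V(a,K_\lambda)=\mathbb E\sum_{B\in\Pi(I)}\max_{x\in B}a(x).\tag{3}$$

For nonempty $T\subseteq\mathcal X$, let $n_i(T)$ be the number of cells of $P_i$ that meet $T$. The *width* of $T$ is

$$w(T)=\sum_i\lambda_i\,(n_i(T)-1).$$

**Definition 4.** *A* centre map *for $F+N$ assigns a vector $c(T)\in\mathbb R^d$ to each nonempty $T\subseteq\mathcal X$, such that $c(\{x\})=F(x)$ and*

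$$\|c(T\cup\{x\})-c(T)\|_\varphi\le w(T\cup\{x\})-w(T)\qquad\text{for all }T,\ x.\tag{4}$$

**Theorem 1.** *If $F+N$ has a centre map, then $F+N\preceq K_\lambda$.*

Fix weights $a$. For $t\in[0,1]$ and $B\subseteq\mathcal X$, put

$$g_x(t,y)=a(x)\,\varphi(y-tF(x)),\qquad V_B(t)=\int\max_{x\in B}g_x(t,y)\,dy,$$

with $V_\emptyset=0$. The next lemma says that enlarging the query gains no more than cutting does.

**Lemma 2.** *Suppose that a centre map exists. Then each $V_B$ is Lipschitz, and for almost every $t$,*

$$V_B'(t)\le\sum_i\lambda_i\Big(\sum_{Q\in P_i}V_{B\cap Q}(t)-V_B(t)\Big).\tag{5}$$

*Proof:* An integrable function with a Lipschitz logarithm is bounded. Hence φ is Lipschitz, and its gradient is integrable. For almost every $(t,y)$ and all $u$,

$$\partial_tg_x=-\langle\nabla g_x,F(x)\rangle,\qquad|\langle\nabla g_x,u\rangle|\le\|u\|_\varphi\,g_x,\tag{6}$$

where ∇ acts on $y$.

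Let $B\neq\emptyset$ and set $c(\emptyset)=0$. Define

$$h=\max_{x\in B}g_x,\qquad J=\int_0^\infty c(\{x\in B:g_x>s\})\,ds .$$

Consider an ordering $x_1,x_2,\dots$ of $B$, and put $T_k=\{x_1,\dots,x_k\}$ and $T_0=\emptyset$. On the closed set of points $(t,y)$ where $g_{x_1}\ge g_{x_2}\ge\cdots$, we have

$$h=g_{x_1},\qquad J=\sum_{k\ge1}g_{x_k}\big(c(T_k)-c(T_{k-1})\big).\tag{7}$$

So $h$ and $J$ are continuous piecewise linear functions of $(g_x)_{x\in B}$. They are therefore Lipschitz in $(t,y)$, and they and their first derivatives are integrable in $y$. In particular, $V_B$ is Lipschitz, $V_B'=\int\partial_th\,dy$, and $\int\operatorname{div}J\,dy=0$ for almost every $t$.

Lipschitz functions that agree on a measurable set have the same derivatives almost everywhere on it. We may thus differentiate (7) on each of the finitely many sets above, including where ties occur. Since $c(T_1)=F(x_1)$, the term $k=1$ of $\operatorname{div}J$ cancels $\partial_th$. By (6) and (4), almost everywhere,

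$$\begin{aligned}\partial_th+\operatorname{div}J&=\sum_{k\ge2}\big\langle\nabla g_{x_k},\,c(T_k)-c(T_{k-1})\big\rangle\\&\le\sum_{k\ge2}g_{x_k}\big(w(T_k)-w(T_{k-1})\big)\\&=\sum_i\lambda_i\Big(\sum_{Q\in P_i}\max_{x\in B\cap Q}g_x-h\Big),\end{aligned}$$

where an empty maximum is 0. For the last step, note that $n_i(T_k)-n_i(T_{k-1})$ is 1 if $x_k$ is the first element of its $P_i$-cell in the ordering, and 0 otherwise. Integration over $y$ gives (5). ∎

*Proof of Theorem 1:* Let $I_s$ contain each $i$ independently with probability $1-e^{-\lambda_is}$. For any function ψ of index sets, differentiating these probabilities gives

$$\frac d{ds}\mathbb E\,\psi(I_s)=\sum_i\lambda_i\,\mathbb E\big[\psi(I_s\cup\{i\})-\psi(I_s)\big].$$

Consider the Lipschitz function

$$G(t)=\mathbb E\sum_{B\in\Pi(I_{1-t})}V_B(t).\tag{8}$$

By Lemma 2, for almost every $t$,

$$G'(t)=\mathbb E\sum_{B\in\Pi(I_{1-t})}\Big[V_B'-\sum_i\lambda_i\Big(\sum_{Q\in P_i}V_{B\cap Q}-V_B\Big)\Big]\le0 .$$

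Now $G(1)=V(a,F+N)$. Since $V_B(0)=\max_Ba$, equation (3) gives $G(0)=V(a,K_\lambda)$. ∎

### B. Compositionality

Because the comparison holds for all weights, it survives adaptive composition.

**Lemma 3.** *Fix the partitions, and let $\lambda(\delta)$ be a nonnegative rate vector that depends linearly on the cost vector δ. Suppose that, for all δ, every additive mechanism of cost δ is $\preceq K_{\lambda(\delta)}$. Then every additive program $M$ with budget vector ε satisfies $M\preceq K_{\lambda(\epsilon)}$.*

*Proof:* We use induction on the number of rounds. With no rounds, $V(a,M)=\max_xa(x)$, which is at most (3).

Otherwise, let the first mechanism $M_1$ have cost δ. Let $M^y$ be the rest of the program after the answer $y$; it has budget $\epsilon-\delta$. With $K=K_{\lambda(\epsilon-\delta)}$,

$$\begin{aligned}V(a,M)&=\int V\big(a\,M_1(y\mid\cdot),\,M^y\big)\,dy\ \le\ \int V\big(a\,M_1(y\mid\cdot),\,K\big)\,dy\\&=\sum_zV\big(a\,K(z\mid\cdot),\,M_1\big)\ \le\ \sum_zV\big(a\,K(z\mid\cdot),\,K_{\lambda(\delta)}\big).\end{aligned}$$

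The last expression is the value of two independent cutting channels observed together. At least one of them selects $i$ with probability $1-e^{-\lambda_i(\epsilon)}$, so this value is $V(a,K_{\lambda(\epsilon)})$. ∎

## V. The Leakage of Additive Programs on Binary Databases

### A. The Tight Bound

Let $E_\epsilon$ be the erasure channel that discloses record $j$ with probability $1-e^{-\epsilon_j/2}$, independently for each $j$.

**Theorem 2.** *Let $\mathcal X=\{0,1\}^n$.*

1. *Every additive program $M$ with budget $(\epsilon_1,\dots,\epsilon_n)$ satisfies $M\preceq E_\epsilon$. In particular,*
$$ML(M)\le\sum_{j=1}^n\log_2\big(2-e^{-\epsilon_j/2}\big).$$
2. *The query $F(x)=(\epsilon_1x_1,\dots,\epsilon_nx_n)$ with standard Laplace noise has this cost and attains this leakage.*

*Proof:* Let $P_j$ partition the databases by their $j$th bit, and let $\lambda_j=\epsilon_j/2$. Then $K_\lambda=E_\epsilon$. Writing $\mathrm{lo}_j(T)$ and $\mathrm{hi}_j(T)$ for the least and greatest $j$th coordinate occurring in $T$, we have

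$$w(T)=\sum_j\frac{\epsilon_j}2\big(\mathrm{hi}_j(T)-\mathrm{lo}_j(T)\big).$$

Let $F+N$ have cost $(\epsilon_1,\dots,\epsilon_n)$. Toss $n$ fair coins, and let $\xi^T$ be the database whose $j$th coordinate is $\mathrm{lo}_j(T)$ or $\mathrm{hi}_j(T)$ according to coin $j$. Define

$$c(T)=\mathbb E\,F(\xi^T).$$

Clearly $c(\{x\})=F(x)$. For $T\subseteq T'$, use the same coins for both sets, and walk from $\xi^T$ to $\xi^{T'}$ through adjacent databases. This gives

$$\|c(T')-c(T)\|_\varphi\le\sum_j\epsilon_j\,\mathbb E\,|\xi^{T'}_j-\xi^T_j|=w(T')-w(T).$$

So $c$ is a centre map, and Theorem 1 and Lemma 3 yield $M\preceq E_\epsilon$. By (3),

$$V(1,E_\epsilon)=\mathbb E\,2^{|I|}=\prod_j(2-e^{-\epsilon_j/2}).$$

For Assertion 2, the integral defining $V(1,F+N)$ factors over the coordinates, and each factor is given by the equality case of Lemma 1. ∎

The theorem does not say that $M$ can be simulated from $E_\epsilon$. For example, take $n=2$, a uniform prior, and $q=e^{-\epsilon/2}$. The noisy parity query lets one guess the parity with probability $\frac12+\frac12(1-q)$, whereas $E_\epsilon$ gives only $\frac12+\frac12(1-q)^2$.

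### B. Other Security Guarantees

The comparison also controls Shannon leakage, even when the records are correlated.

**Corollary 1.** *Let $X$ have any distribution on $\{0,1\}^n$, and let $M$ be an additive program with budget ε. Then, in bits,*

$$I(X;M(X))\le I(X;E_\epsilon(X))\le n\,(1-e^{-\epsilon/2}).$$

*Proof:* Write $Y=M(X)$ and $Z=E_\epsilon(X)$. For $\alpha>1$, let $\zeta_x$ be independent variables with $\Pr[\zeta_x\le s]=e^{-s^{-\alpha}}$ for $s>0$. For nonnegative $b$, the variable $\max_xb_x\zeta_x$ is distributed as $\|b\|_\alpha$ times a single $\zeta_x$, whose mean is finite.

Apply Theorem 2 to $a(x)=P_X(x)\zeta_x$ and average over ζ. This gives

$$\mathbb E\,\|P_{X\mid Y}\|_\alpha\le\mathbb E\,\|P_{X\mid Z}\|_\alpha .$$

For a distribution μ on $\mathcal X$, the quotient $(1-\|\mu\|_\alpha)/(\alpha-1)$ lies in $[0,\ln|\mathcal X|]$. As $\alpha\downarrow1$, it tends to the entropy of μ in nats. Bounded convergence gives $H(X\mid Y)\ge H(X\mid Z)$.

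Finally, $I(X;Z)$ is at most the expected number of disclosed bits. ∎

Next we allow the adversary to make errors. Let $D(\cdot\|\cdot)$ denote the binary relative entropy in nats.

**Corollary 2.** *Let $X$ be uniform on $\{0,1\}^n$, and let $\hat X$ be computed from the output of an additive program with budget ε. Put $r=e^{-\epsilon/2}/2$. For $0<\delta<r$,*

$$\Pr[\Delta(\hat X,X)\le\delta n]\le e^{-nD(\delta\|r)}.$$

*The exponent is optimal.*

*Proof:* Fix a set $S$ of positions and condition on the records outside $S$. The program becomes an additive program on $\{0,1\}^S$, so Theorem 2 gives $\Pr[\hat X_S=X_S]\le(1-r)^{|S|}$. Following the argument of [18], for $\tau\ge0$ we obtain

$$\mathbb E\,(1+\tau)^{n-\Delta(\hat X,X)}=\sum_S\tau^{|S|}\Pr[\hat X_S=X_S]\le\big(1+\tau(1-r)\big)^n .$$

The right side is the generating function of a binomial variable with parameters $n$ and $1-r$, so the Chernoff bound applies. Thresholding the noisy identity query makes the number of errors binomial with parameters $n$ and $r$, which shows optimality. ∎

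### C. The Extremal Queries

**Theorem 3.** *Let $\epsilon>0$, let $F:\{0,1\}^n\to\mathbb R^d$ have $\ell_1$-sensitivity at most 1, and let $N$ have independent Laplace coordinates of scale $1/\epsilon$. Then $ML(F+N)$ equals (2) if and only if*

$$F(x)=F(0)+\sum_j\sigma_jx_j\,e_{i(j)}$$

*for signs $\sigma_j$ and distinct standard basis vectors $e_{i(1)},\dots,e_{i(n)}$.*

*Proof:* Sufficiency follows from Theorem 2.2. For necessity, consider (8) with $a=1$ and $t=1/2$, and put $p=e^{-\epsilon/4}$.

The cells $B$ are faces of the cube, and every face occurs with positive probability. Theorem 2, applied to $F/2$ on $B$, gives $V_B(1/2)\le(2-p)^{\dim B}$. Hence

$$G(1)\le G(1/2)\le\big(2(1-p)+p(2-p)\big)^n=(2-e^{-\epsilon/2})^n .$$

If $ML(F+N)$ equals (2), it follows that $V_B(1/2)=(2-p)^{\dim B}$ for every face $B$.

Consider an edge along which $F$ changes by $u$. Then $V_B(1/2)$ is 2 minus the integral of the minimum of two product densities. This minimum is at least the product of the coordinatewise minima, whose integral is $p^{\|u\|_1}$. If $u$ has two nonzero coordinates, the inequality is strict on a nonempty open set, namely where these coordinates favour different endpoints. Therefore $u=\pm e_i$ for some $i$.

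A two-dimensional face is thus mapped to a closed walk of four unit steps along the axes. Either this walk is a square, or it visits at most three points. In the second case, these points form a path with at most two steps, so

$$V_B(1/2)\le1+2(1-p)<(2-p)^2 ,$$

a contradiction. Every two-dimensional face is therefore mapped to a square. Hence the increment of $F$ in direction $j$ is independent of the other bits, and different directions use different axes. ∎

### D. Impossibility of a Proof from Pairwise Guarantees

The Laplacian mechanism is known to resist hypothesis tests better than a general ε-differentially private mechanism [6], [10]. One might suspect that Theorem 2 is a consequence of this fact. We show that it is not.

Let $L$ be the distribution function of standard Laplace noise. The best test of level β against a shift of this noise by $s\ge0$ has power $L(L^{-1}(\beta)+s)$. For databases $x,x'$ at distance $k$, the query $\Delta(x,\cdot)$ with Laplace noise of scale $1/\epsilon$ realizes the shift $s=k\epsilon$. No stronger pairwise guarantee can therefore hold for all Laplacian mechanisms of cost ε.

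**Theorem 4.** *For all $n$ and $\epsilon>0$, there is an ε-differentially private channel $C$ on $\{0,1\}^n$ with the following properties.*

1. *For all $x,x'$, every test between $C(x)$ and $C(x')$ of level $\beta\in(0,1)$ has power at most $L\big(L^{-1}(\beta)+\epsilon\Delta(x,x')\big)$.*
2. $ML(C)\ge n\log_2\frac{2e^\epsilon}{e^\epsilon+1}-1$.

*Proof:* Let $C$ run randomized response with probability 1/2 and output ⊥ otherwise. Privacy and Assertion 2 are immediate.

For Assertion 1, extend $C$ to inputs $z\in[0,1]^n$ by

$$C(y\mid z)=\frac{e^{-\epsilon\|y-z\|_1}}{2(1+e^{-\epsilon})^n}\quad(y\in\{0,1\}^n),$$

giving ⊥ the remaining mass. By convexity, $e^{-\epsilon z_j}+e^{-\epsilon(1-z_j)}\le1+e^{-\epsilon}$, so $C(\bot\mid z)\ge1/2$. It follows that $|\partial_jC(y\mid z)|\le\epsilon\,C(y\mid z)$ for every output, including ⊥.

Let $b(s)$ be the rejection probability of a test at the input $(1-s)x+sx'$. Then

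$$|b'|\le\epsilon\,\Delta(x,x')\min\{b,1-b\}.$$

Since $L'=\min\{L,1-L\}$, the function $L^{-1}(b(s))$ changes by at most $\epsilon\Delta(x,x')$ on $[0,1]$. ∎

## VI. Larger Record Domains

### A. Databases of Counts

Let $\mathcal X=\prod_j\{0,\dots,m_j\}$, where two databases are j-adjacent if they differ by one in position $j$ and agree elsewhere.

**Theorem 5.** *The largest maximal leakage of an additive program on $\mathcal X$ with budget $(\epsilon_1,\dots,\epsilon_n)$ is*

$$\sum_j\log_2\big(1+m_j(1-e^{-\epsilon_j/2})\big).$$

*Proof:* For each $j$ and each $l\in\{1,\dots,m_j\}$, partition $\mathcal X$ according to whether $x_j<l$, at rate $\epsilon_j/2$. The formula for $w$ and the centre map in the proof of Theorem 2 apply unchanged. The expected number of cells is $\prod_j(1+m_j(1-e^{-\epsilon_j/2}))$, so Theorem 1 and Lemma 3 give the upper bound.

For the lower bound, add standard Laplace noise to each $\epsilon_jx_j$ and decode to the nearest value. If $m_j\ge1$, the two extreme values are each decoded correctly with probability $1-e^{-\epsilon_j/2}/2$, and the others with probability $1-e^{-\epsilon_j/2}$. These probabilities sum to $1+m_j(1-e^{-\epsilon_j/2})$. ∎

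### B. Arbitrary Alphabets

Now let $\mathcal X=\{1,\dots,v\}^n$ with $v\ge2$, where j-adjacent databases may differ arbitrarily in position $j$.

**Theorem 6.** *Every additive program on $\mathcal X$ with budget ε has maximal leakage at most $n\log_2u_v(\epsilon)$, where*

$$u_v(\epsilon)=\sum_{k=1}^v(-1)^{k-1}\binom vk e^{-\epsilon(1-1/k)}.$$

*Proof:* For each position $j$ and each permutation σ of the alphabet, partition $\mathcal X$ by the cycle of σ that contains $x_j$. For a cost vector $(\epsilon_1,\dots,\epsilon_n)$, give this partition the rate $\epsilon_j/v!$.

Deleting all but $k$ given symbols from the cycles of a uniformly random permutation leaves a uniformly random permutation of those symbols. These symbols therefore meet $H_k=1+\frac12+\dots+\frac1k$ cycles on average, and they lie in a single cycle with probability $1/k$. Writing $T^{j}$ for the set of symbols that occur in position $j$ of $T$, we obtain

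$$w(T)=\sum_j\epsilon_j\big(H_{|T^j|}-1\big).$$

Let $c(T)$ be the average of $F$ over $T^1\times\dots\times T^n$. Adding a database to $T$ enlarges some of the sets $T^j$ by one symbol, say to size $k_j$. Couple the two uniform distributions by sampling from the larger product and resampling each coordinate that shows a new symbol. Coordinate $j$ is resampled with probability $1/k_j$. So the centre moves by at most $\sum_j\epsilon_j/k_j$, summed over the enlarged positions. This is exactly the increase in $w$.

Theorem 1 and Lemma 3 now apply. With budget ε, a given set of $k$ symbols remains unseparated in position $j$ with probability $e^{-\epsilon(1-1/k)}$. By inclusion–exclusion, the expected number of cells in each position is $u_v(\epsilon)$. Different positions are cut independently. ∎

For $v=2$ this is (2). For $v\ge3$ the bound is not always tight: for small ε it is weaker than the general bound $n\log_2\frac{ve^\epsilon}{v-1+e^\epsilon}$ of [1]. It is nevertheless accurate enough to locate the reconstruction threshold.

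**Theorem 7.** *Let $\epsilon^*(n,v)$ be the infimum of the budgets at which some additive program allows a uniformly random database in $\{1,\dots,v\}^n$ to be guessed with probability at least 1/2. Then $\epsilon^*(n,v)=\theta+O(\theta^{3/4})$, with an absolute constant, where*

$$\theta=\begin{cases}2\ln(nv)&\text{if }n\ge v,\\[2pt]\big(\sqrt{\ln n}+\sqrt{\ln v}\big)^2&\text{if }n\le v.\end{cases}$$

The proof is in the appendix. Its upper bound uses asymmetric Laplace noise. For unrestricted private mechanisms, the tight bound of [1] gives the threshold $\ln(nv)+O(1)$. Additive programs thus need asymptotically twice that budget whenever there are at least as many records as symbols.

## VII. Related Work

Barthe and Köpf [2] and Alvim et al. [1] bound the leakage of all private channels. To our knowledge, (1) was also the best dimension-free bound available for Laplacian mechanisms with arbitrary queries. Steinke et al. [20] bound the number of correctly guessed bits under pure differential privacy by a binomial variable with error rate $1/(1+e^\epsilon)$. For additive programs, Corollary 2 gives the Chernoff bound with the larger rate $e^{-\epsilon/2}/2$.

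The case $n=1$ of our leakage bound is known: for scalar Laplace noise, it says that the total variation is $1-e^{-\epsilon/2}$. See Ghazi and Issa [10] and the works credited there, which also treat composition for a pair of databases. Theorem 4 shows that such pairwise information does not yield (2).

Issa, Esposito and Gastpar [12] bound the maximal leakage of Laplace noise when the query ranges over an $\ell_1$-ball. Their bound depends on $d$ and can be better than ours when $d$ is small. In our setting it tends to $\frac12n\epsilon\log_2e$ as $d$ grows, which exceeds (1). Pääkkönen [17] minimizes the leakage of scalar additive noise under moment constraints. Neither work optimizes over queries subject to an adjacency relation.

The closest result in spirit is due to Mourtada [16]. He proves that, for Gaussian noise, $\int\max_x\varphi(y-F(x))\,dy$ cannot increase under Euclidean contractions of the points $F(x)$. The corresponding statement for Laplace noise and $\ell_1$ is false. As $\epsilon\to0$, the integral is $1+\epsilon\,\mathbb E\max_x\langle\sigma,F(x)\rangle+o(\epsilon)$, where σ is a vector of independent random signs. The coefficient of ε is $7/16$ for the four points $e_i/2\in\mathbb R^4$. It is $1/2$ for the even-weight points of $\{0,\frac12\}^3$, although all pairwise distances are 1 in both cases. Theorem 2 shows that a contraction principle does hold when the original configuration is the vertex set of a box.

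Several of our tools are borrowed. Differentiating along a motion of the points is standard in Gaussian comparison inequalities and in work on the Kneser–Poulsen problem [4]. The field $J$ is the Lovász extension [14] of the centre map. Choosing a centre with small total movement along nested sets is the idea behind the use of the Steiner point in nested convex body chasing [3]. The appendix uses Gallager's form of the union bound [8].

## VIII. Conclusion

On binary databases, no choice of queries leaks more through Laplace noise than asking for the database itself, even if the queries are nonlinear, high-dimensional and adaptive. The resulting bound is strictly below the one for general private channels, and it corresponds to about half the budget when the budget is large.

Two cases remain open. For alphabets with at least three symbols, we have the asymptotic reconstruction threshold but not the exact leakage. For discrete Laplace noise, our integration by parts does not apply. There, integer queries of sensitivity one attain (1), and we do not know whether the worst-case leakage approaches (2) as the sensitivity grows.

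## References

[1] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, P. Degano, and C. Palamidessi. Differential privacy: on the trade-off between utility and information leakage. arXiv:1103.5188, 2011.

[2] G. Barthe and B. Köpf. Information-theoretic bounds for differentially private mechanisms. In *Proc. CSF*, 2011.

[3] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *Proc. SODA*, 2020.

[4] B. Csikós. On the volume of the union of balls. *Discrete Comput. Geom.*, 20, 1998.

[5] A. De. Lower bounds in differential privacy. arXiv:1107.2183, 2011.

[6] J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *Proc. TCC*, 2006.

[8] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

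[9] Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inf. Theory*, 62, 2016.

[10] E. Ghazi and I. Issa. Total variation meets differential privacy. arXiv:2311.01553, 2023.

[11] M. Hardt and K. Talwar. On the geometry of differential privacy. In *Proc. STOC*, 2010.

[12] I. Issa, A. R. Esposito, and M. Gastpar. Generalization error bounds for noisy, iterative algorithms via maximal leakage. In *Proc. COLT*, 2023.

[13] F. Koufogiannis, S. Han, and G. J. Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065, 2015.

[14] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[15] F. McSherry. Privacy integrated queries. In *Proc. SIGMOD*, 2009.

[16] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

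[17] J. Pääkkönen. Uniform noise minimises maximal leakage under an absolute-moment budget: a Hartley-type law. arXiv:2612.01399, 2026.

[18] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Comput.*, 26, 1997.

[19] G. Smith. On the foundations of quantitative information flow. In *Proc. FoSSaCS*, 2009.

[20] T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. In *Proc. NeurIPS*, 2023.

## Appendix

*Proof of Theorem 7:* Put $\ell=\ln v$, and define for $\mu\ge0$

$$\mathcal E(\epsilon)=\max_{0\le\rho\le1}\Big(\frac{\rho\epsilon}{1+\rho}-\rho\ell\Big),\qquad\Theta(\mu)=\inf_{0<\rho\le1}(1+\rho)\Big(\ell+\frac\mu\rho\Big).$$

For $\mu>0$, we have $\mathcal E(\epsilon)\ge\mu$ if and only if $\epsilon\ge\Theta(\mu)$. Explicitly, $\Theta(\mu)$ is $(\sqrt\ell+\sqrt\mu)^2$ for $\mu\le\ell$ and $2(\ell+\mu)$ for $\mu\ge\ell$. Thus $\theta=\Theta(\ln n)\ge\ln2$. Moreover, $\sqrt\Theta$ is $\sqrt2$-Lipschitz as a function of $\sqrt\mu$, so

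$$\big|\sqrt{\Theta(\mu)}-\sqrt{\Theta(\mu')}\big|\le\sqrt{2|\mu-\mu'|}.\tag{9}$$

Below, ρ denotes the maximizer in $\mathcal E(\epsilon)$.

*Upper bound.* For $\epsilon>1$, put $\alpha=(\epsilon-1)/(1+\rho)$ and $\beta=\epsilon-\alpha=\rho\alpha+1$. Let $F$ encode each record as a standard basis vector of $\mathbb R^v$. Give each coordinate independent noise with density proportional to $e^{-\alpha z}$ for $z\ge0$ and to $e^{\beta z}$ for $z<0$. Changing a record raises one coordinate by 1 and lowers another by 1, so the cost is $\alpha+\beta=\epsilon$.

Decode each record by its largest coordinate. A noise coordinate $Z$ is the difference of independent exponential variables of rates α and β. Hence $\Pr[Z\ge s]\le e^{-\alpha s}$ for all real $s$, and $\mathbb E\,e^{-\rho\alpha Z}\le\beta/(\beta-\rho\alpha)\le\epsilon$. The error probability for one record is at most

$$\mathbb E\min\{1,ve^{-\alpha(1+Z)}\}\le e^{\rho\ell-\rho\alpha}\,\mathbb E\,e^{-\rho\alpha Z}\le2\epsilon\,e^{-\mathcal E(\epsilon)}.$$

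So reconstruction succeeds with probability at least 1/2 once $\mathcal E(\epsilon)\ge\ln(4n\epsilon)$. By (9), it suffices that $\sqrt\epsilon\ge\sqrt\theta+\sqrt{2\ln(4\epsilon)}$. Therefore $\epsilon^*\le\theta+O(\theta^{3/4})$.

*Lower bound.* Let $S$ be a sum of a Poisson(ε) number of independent standard exponential variables, and put $W=e^{-S}$. Then $\mathbb E\,W^s=e^{-\epsilon s/(1+s)}$ for $s\ge0$. The binomial theorem gives

$$u_v(\epsilon)=\mathbb E\,\frac{1-(1-W)^v}W=\sum_{i=0}^{v-1}\mathbb E\,(1-W)^i .$$

At least half of the indices satisfy $i\ge v/3$. For those indices,

$$1-(1-W)^i\ge1-e^{-vW/3}\ge\tfrac14\min\{1,vW\}.$$

Consequently,

$$1-\frac{u_v(\epsilon)}v\ge\frac18\,\mathbb E\min\{1,e^{\ell-S}\}=\frac18\,e^{-\rho\epsilon/(1+\rho)}\;\tilde{\mathbb E}\,e^{\eta(S)},$$

where $\eta(s)=\rho s+\min\{0,\ell-s\}$, and $\tilde{\mathbb E}$ refers to the law of $S$ tilted by $e^{-\rho S}$.

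Under the tilted law, $S$ has mean $m=\epsilon/(1+\rho)^2$ and variance $2\epsilon/(1+\rho)^3\le2\epsilon$. By Chebyshev's inequality, $|S-m|\le2\sqrt\epsilon$ with probability at least 1/2.

The optimality of ρ leaves three cases: $m=\ell$; or $\rho=0$ and $m\le\ell$; or $\rho=1$ and $m\ge\ell$. In each case $\eta(m)=\rho\ell$. Since η is 1-Lipschitz, we obtain

$$1-\frac{u_v(\epsilon)}v\ge\frac1{16}\,e^{-\mathcal E(\epsilon)-2\sqrt\epsilon}.$$

By Theorem 6, the probability of reconstruction is at most $(u_v(\epsilon)/v)^n$. If it is at least 1/2, then

$$\mathcal E(\epsilon)\ge\mu:=\ln n-2\sqrt\epsilon-3 .$$

If $\mu>0$, then $\epsilon\ge\Theta(\mu)$, and (9) gives $\sqrt\theta\le\sqrt\epsilon+\sqrt{4\sqrt\epsilon+6}$.

If $\mu\le0$, then (9) with $\Theta(0)=\ell$ gives $\sqrt\theta\le\sqrt\ell+\sqrt{4\sqrt\epsilon+6}$. Any two databases are at distance at most $n$, so differential privacy limits the success probability to $(e^\epsilon/v)^n$. Hence $\ell\le\epsilon+\ln2$.

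In both cases $\sqrt\theta\le\sqrt\epsilon+O(\epsilon^{1/4}+1)$, and so $\epsilon^*\ge\theta-O(\theta^{3/4})$. ∎
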